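\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\GB}{\mathsf{GB}}
\newcommand{\AS}{\mathsf{AS}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{Absolute separability of generalized random Bures states:\\ how far the purity criterion can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
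A bipartite state in total dimension $N$ is separable if its purity is at most $1/(N-1)$. Borot and Nadal observed that a random Bures state passes this test far less often than it is separable. We determine how much can be gained by using the whole spectrum. For two subsystems of equal dimension, and for the generalized Bures measure with any fixed parameter $0\le n<2$, the probability of absolute separability exceeds that of the purity test by a factor $e^{\kappa N+o(N)}$. The constant $\kappa>0$ is an explicit series and does not depend on $n$. The same formula holds for absolutely PPT states. For the Bures measure itself, both probabilities are $N^{-N^2/2}e^{(5/8+\kappa)N+o(N)}$. For subsystems of arbitrary dimensions, the gain is $e^{o(N^2)}$ if and only if the ratio of the dimensions tends to $1$. The proofs combine a Coulomb gas method, a stability theorem for entanglement witnesses, and a factorization of the semicircle law.
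\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Why spectral criteria?}

Let $\sigma$ be a density matrix on $\mathbb{C}^{N_A}\otimes\mathbb{C}^{N_B}$, with $2\le N_A\le N_B$ and $N=N_AN_B$. It is separable if it is a mixture of product states. This property is hard to test, so one looks for simple sufficient conditions. The best known one, due to Gurvits and Barnum \cite{GB}, involves only the purity:
\begin{equation}\label{eq:GB}
\Sigma_2=\Tr\sigma^2\le\frac1{N-1}\quad\Longrightarrow\quad\sigma\text{ is separable.}
\end{equation}

To measure the strength of a criterion, one can apply it to a random state. Following Borot and Nadal \cite{BN}, let $\mathcal P_n$ be the unitarily invariant probability measure whose eigenvalue density is proportional to
\begin{equation}\label{eq:Pn}
\delta\Big(\sum_i\lambda_i-1\Big)\,\frac{\prod_{j<k}(\lambda_j-\lambda_k)^2}{\prod_{j,k}(\lambda_j+\lambda_k)^{n/2}},\qquad 0\le n<2 .
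\end{equation}
The values $n=0$ and $n=1$ give the Hilbert--Schmidt and Bures measures. From their large deviation function for the purity, Borot and Nadal inferred that a Bures state satisfies \eqref{eq:GB} with probability $N^{-N^2/2}$, to logarithmic accuracy. For $N_A=N_B$, Ye \cite{Ye} had shown that it is separable with probability $N^{-N^2/4}e^{O(N^2)}$. The remark on separability in \cite{BN} concludes that the purity criterion is superexponentially loose.

The purity is only one function of the eigenvalues, whereas the Coulomb gas analysis of \cite{BN} describes their entire density. It is therefore natural to ask how much of the loss can be recovered by a criterion that uses all the eigenvalues. We answer this question. For equal dimensions, the best such criterion changes neither the term $N^2\ln N$ nor the term $N^2$ in the logarithm of the probability. It changes the term of order $N$, by an amount that we compute.

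\subsection{Absolutely separable states: earlier work}

A spectral criterion can accept $\sigma$ only if every state with the same spectrum is separable. Such a state is called \emph{absolutely separable} \cite{KZ}. It is called \emph{absolutely PPT} if every state with the same spectrum has a positive partial transpose. We write $\AS$ and $\AP$ for these two sets, and $\GB$ for the purity ball defined by \eqref{eq:GB}. Thus
\[
\GB\subset\AS\subset\AP ,
\]
and membership in $\AS$ is the strongest spectral criterion.

Hildebrand \cite{Hil} described $\AP$ by matrix inequalities. The equality $\AS=\AP$ holds for $N_A=2$ \cite{Joh} and is open in general. Regular, Dutka and Johnston \cite{RDJ} recently proved that absolutely PPT states have Schmidt number at most two. Spectral criteria that accept states outside $\GB$ are given in \cite{AV,Kon,Tran2}. In particular, Kondra et al.\ \cite{Kon} found one that reaches beyond the ball whenever $N_A\ne N_B$. Collins, Nechita and Ye \cite{CNY} estimated how large an environment must be for a random induced state to lie in $\AP$.

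The closest work concerns volumes. Slater \cite{Sla} treated two qubits. For the flat measure on spectra, Ahiable, Kothakonda and Winter \cite{AKW} computed the volume of a polytope inside $\AP$. For the same measure, Tran \cite{Tran1,Tran2} obtained the volumes of $\AS$ and $\AP$ up to bounded factors when $N_A$ is fixed and $N_B\to\infty$. Our main results concern the measures \eqref{eq:Pn}, with both dimensions large. To our knowledge, even the coefficient of $N^2$ in $\ln\mathcal P_n(\AS)$ or $\ln\mathcal P_n(\AP)$ was not known in this setting.

\subsection{Relation with a square root of the semicircle law}

The mechanism is the following. After centering and rescaling, the spectrum of a typical point of $\GB$ follows the semicircle law. On the other hand, for $N_A=N_B$ the partial transpose of a pure state has eigenvalues $a_i^2$ and $\pm a_ia_j$, where the $a_i$ are its Schmidt coefficients. Now the modulus of a semicircular variable is the product of two independent variables with the same law. Taking the $a_i$ from that law gives an entanglement witness with an almost semicircular spectrum. Its unitary conjugates almost touch the ball at most points of its boundary, which leaves very little room between $\GB$ and $\AP$.

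The remaining room comes from the $\sqrt N$ eigenvalues $a_i^2$, which have no negative partner. They break the symmetry of the spectrum, and the response of the Coulomb gas to this defect produces the constant $\kappa$.

The factorization itself is known: it is the infinite divisibility of the logarithm of a beta variable (see Lin \cite{Lin} for its formulation with Catalan numbers). We also use Stieltjes' electrostatic description of the Hermite zeros \cite{Sze}, and the method of changing variables in a log-gas \cite{Johansson,BLS}.

\subsection{Outline}

Section~\ref{sec:results} states the results. Section~\ref{sec:gas} expresses the probabilities through a Coulomb gas and gives the estimates we need on it. Section~\ref{sec:witness} constructs the optimal witness among partial transposes of pure states. Section~\ref{sec:stab} shows that general witnesses do no better in the relevant directions. Section~\ref{sec:proofs} proves the theorems. Two computations are placed in appendices.

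\section{Statistical properties of absolutely separable states}\label{sec:results}

\subsection{Two constants}

Define the monic Chebyshev polynomials by
\[
T_k(2\cos\theta)=2\cos k\theta,\qquad U_k(2\cos\theta)=\frac{\sin(k+1)\theta}{\sin\theta}.
\]
Let $\tau_j$ be the number obtained from $T_{2j+1}(t)$ by replacing each power $t^k$ by $\sqrt{\mathrm{Cat}_k}$, where $\mathrm{Cat}_k=\frac1{k+1}\binom{2k}k$. For instance $\tau_1=\sqrt5-3$ and $\tau_2=\sqrt{42}-5\sqrt5+5$. We set
\begin{equation}\label{eq:kappa}
\boxed{\ \kappa=\sum_{j\ge1}\frac{\tau_j^2}{4j(2j+1)},\qquad \kappa'=\sum_{j\ge1}\frac{\tau_j^2}{4j^2}\ }
\end{equation}
We shall see that $|\tau_j|\le2$, so both series converge. Their first five terms add up to about $0.0529$ and $0.156$, respectively.

\subsection{Equal dimensions: the best spectral criterion}

\begin{theorem}\label{th:main}
Fix $n\in[0,2)$ and let $N_A=N_B\to\infty$. For $\K=\AS$ and for $\K=\AP$,
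\begin{equation}\label{eq:main}
\boxed{\ \ln\frac{\mathcal P_n(\K)}{\mathcal P_n(\GB)}=\kappa N+o(N)\ }
\end{equation}
For the Bures and Hilbert--Schmidt measures, this gives
\begin{align}
\ln\mathcal P_1(\K)&=-\frac{N^2}2\ln N+\Big(\frac58+\kappa\Big)N+o(N),\label{eq:bures}\\
\ln\mathcal P_0(\K)&=-\frac{N^2}2\ln N+\frac{N^2}4+\Big(\frac12+\kappa\Big)N+o(N).\label{eq:HS}
\end{align}
\end{theorem}

Out of the factor $N^{N^2/4}e^{O(N^2)}$ that the purity criterion loses for Bures states, the spectrum thus recovers exactly $e^{\kappa N+o(N)}$. For $n=0$, the theorem says that the volume radii of $\AS$ and $\AP$ are $1+\kappa/N+o(1/N)$ times the radius of the Gurvits--Barnum ball.

\subsection{Equal dimensions: typical purity}

Since $\kappa>0$, almost every absolutely separable state fails the purity test. The next theorem gives the margin by which it fails.

\begin{theorem}\label{th:typ}
Fix $n\in[0,2)$ and let $N_A=N_B\to\infty$. Under $\mathcal P_n$ conditioned on $\AS$, or on $\AP$,
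\begin{equation}
\boxed{\ N^3\Big(\Sigma_2-\frac1{N-1}\Big)\longrightarrow\kappa'\quad\text{in probability}\ }
\end{equation}
Moreover, $\mathcal P_n(\AS\,|\,\AP)\ge1-e^{-cN^{3/2}}$ for large $N$, where $c=c(n)>0$.
\end{theorem}

The last assertion is a by-product of the proof. It does not decide whether $\AS=\AP$.

\subsection{Unequal dimensions}

\begin{theorem}\label{th:uneq}
Fix $n\in[0,2)$ and let $\K=\AS$ or $\AP$. Along any sequence of dimensions with $2\le N_A\le N_B$ and $N\to\infty$,
\begin{equation}
\boxed{\ \ln\frac{\mathcal P_n(\K)}{\mathcal P_n(\GB)}=o(N^2)\quad\Longleftrightarrow\quad \frac{N_A}{N_B}\to1\ }
\end{equation}
\end{theorem}

\section{Coulomb gas method}\label{sec:gas}

For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and supremum norms. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Hilbert--Schmidt and operator norms. The positive constants $c,C$ do not depend on the dimensions and may change from line to line. Limits are taken as $N\to\infty$ with all auxiliary parameters fixed. In this section $N_A$ and $N_B$ need not be equal.

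\subsection{Three convex sets}

We parametrize simple spectra by
\[
\lambda_i=\frac1N\Big(1-\frac{x_i}{\sqrt N}\Big),\qquad x\in\Lambda=\Big\{x_1<\dots<x_N,\ \sum_ix_i=0\Big\},
\]
so that $\Sigma_2=1/N+|x|^2/N^3$.

A Hermitian matrix $W$ is \emph{block-positive} if its expectation in every product vector is nonnegative. A state is separable if and only if $\Tr W\sigma\ge0$ for all such $W$ \cite{HHH}. It is PPT if and only if this holds for all $W=|\psi\rangle\langle\psi|^\Gamma$, where $\Gamma$ is the transposition of the first factor. We normalize $\Tr W=\sqrt N$ and write $\mathrm{sp}\,W$ for the spectrum in increasing order. The trace of a product of two Hermitian matrices with given spectra is largest when they commute and their eigenvalues are in the same order. Hence each of our sets is of the form $\K=\{g_\K\le N\}$, with
\begin{equation}\label{eq:gauges}
g_\GB(x)=\sqrt{N-1}\,|x|,\qquad g_\AS(x)=\max_W\,\langle\mathrm{sp}\,W,x\rangle,\qquad g_\AP(x)=\max_{w\in\W}\,\langle w,x\rangle .
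\end{equation}
Here $W$ runs over block-positive matrices of trace $\sqrt N$. As in \cite{Hil}, $\W$ is the set of increasing rearrangements of the lists
\[
a_i^2\ \ (i\le N_A),\qquad \pm a_ia_j\ \ (i<j\le N_A),\qquad N-N_A^2\text{ zeros},
\]
with $a_i\ge0$ and $\sum_ia_i^2=\sqrt N$. We have $g_\AP\le g_\AS\le g_\GB$. Every $w\in\W$ satisfies $|w|^2=N$, so
\begin{equation}\label{eq:dist}
g_\AP(x)=\tfrac12\big(N+|x|^2-\dist(x,\W)^2\big).
\end{equation}

Let $\nu$ be a multiple, fixed below, of the measure $\prod_{i<j}(x_i-x_j)^2\,\dd x$ on $\Lambda$. It is homogeneous of degree $D=N^2-1$. Up to a factor depending only on $N$ and $n$, the probability of a set $X$ of spectra is
\[
\V(X)=\int_X\omega\,\dd\nu,\qquad \omega(x)=\prod_{j,k}\Big(1-\frac{x_j+x_k}{2\sqrt N}\Big)^{-n/2}.
\]

\begin{lemma}\label{lem:weight}
We have $\omega\ge1$. If $|x|_\infty=O(1)$ and $|x|^2=N+o(N)$, then $\ln\omega=nN/8+o(N)$. On $\AP$,
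\begin{equation}\label{eq:weight}
|x|_\infty\le11\sqrt N,\qquad\omega(x)\le e^{C|x|^2}\big(1-g_\AP(x)/N\big)^{-n/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi(r)=r-1-\ln r\ge0$. Since $\sum_i x_i=0$,
\[
\ln\omega=\frac n2\sum_{j,k}\varphi\Big(1-\frac{x_j+x_k}{2\sqrt N}\Big),\qquad\sum_{j,k}\Big(\frac{x_j+x_k}{2\sqrt N}\Big)^2=\frac{|x|^2}2 .
\]
The first two claims follow, because $\varphi(1-t)\sim t^2/2$ at $0$.

On $\AP$, Schmidt coefficients proportional to $(2,1,0,\dots)$ give $4\lambda_N+2\lambda_{N-1}+\lambda_{N-2}\ge2\lambda_1$. Hence $\lambda_1\le6\lambda_{N-1}$. As $\lambda_1\ge1/N$ and $\lambda_{N-1}\le2/N$, we get $N\lambda_1\le12$ and $N\lambda_{N-1}\ge1/6$. So for $(j,k)\ne(N,N)$ the argument $r$ of $\varphi$ is at least $1/12$, and $\varphi(r)\le C(r-1)^2$. For the last term, a product vector $\psi$ gives $g_\AP\ge\sqrt Nx_N$. Thus $\varphi(N\lambda_N)\le-\ln(N\lambda_N)\le-\ln(1-g_\AP/N)$.
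\end{proof}

\subsection{Reference configuration and effective energy}

Let $\rho(t)=\frac1{2\pi}\sqrt{4-t^2}$ be the semicircle density, $F$ its distribution function and $q=F^{-1}$. For functions on $[-2,2]$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho)$, in which the $U_k$ form an orthonormal basis. To $v\in\mathbb R^N$ we associate the step function $\hat v(u)=v_{\lceil Nu\rceil}$ on $(0,1)$. For a sequence of vectors we write
\[
v\rightsquigarrow f\qquad\text{if}\qquad\sqrt N\,\hat v\to f\circ q\ \text{ in }L^2(0,1).
\]
Scalar products pass to the limit under this convergence. It also implies $|v|_\infty\to0$, by uniform integrability.

Let $h\in\Lambda$ be the vector of zeros of $\mathrm{He}_N(\sqrt N\,t)$, where $\mathrm{He}_N$ is the Hermite polynomial for the weight $e^{-t^2/2}$. The zeros are symmetric about $0$ and lie in $(-2,2)$. The Hermite equation gives
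\begin{equation}\label{eq:stieltjes}
\sum_{j\ne i}\frac2{h_i-h_j}=Nh_i,\qquad\text{hence}\qquad N\langle h,x\rangle=2\sum_{i<j}\frac{x_i-x_j}{h_i-h_j},\qquad|h|^2=N-1 .
\end{equation}
We check in Appendix~\ref{app:quant} that
\begin{equation}\label{eq:hq}
\sqrt N\,\|\hat h-q\|_{L^2(0,1)}\to0 .
\end{equation}
In particular, for continuous $f$ the vector $f_N=(f(h_i)/\sqrt N)_i$ satisfies $f_N\rightsquigarrow f$.

Throughout the paper we write $y=x-h$ and $r_{ij}=(x_i-x_j)/(h_i-h_j)$. The effective energy is
\begin{equation}\label{eq:energy}
\boxed{\ \En(x)=2\sum_{i<j}\varphi(r_{ij})=N\langle h,y\rangle-2\sum_{i<j}\ln r_{ij}\ }
\end{equation}
It is convex and nonnegative on $\Lambda$, and it vanishes at $h$. Let $\Q$ be the probability measure on $\Lambda$ with density proportional to $e^{-\En}$. It is well defined by \eqref{eq:ybound} below.

We normalize $\nu$ by $\nu\{\langle h,x\rangle\le N\}=1$. By homogeneity, $\int e^{-N\langle h,x\rangle}\dd\nu=D!/N^{2D}=e^{-N^2+O(\ln N)}$. Since $\dd\Q$ is proportional to $e^{-N\langle h,x\rangle}\dd\nu$, we obtain $\dd\nu=e^{N(\langle h,x\rangle-N)+O(\ln N)}\dd\Q$. For $w\in\W$ and $v=w-h$, we have $2\langle v,h\rangle=1-|v|^2$, and so
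\begin{equation}\label{eq:tilt}
\dd\nu=\exp\Big\{N\big(\langle w,x\rangle-N\big)+\frac N2\big(|v|^2-1\big)-N\langle v,y\rangle+O(\ln N)\Big\}\,\dd\Q .
\end{equation}
On $\AP$ the first term in the exponent is nonpositive, so this formula will give upper bounds. Lower bounds will come from polar coordinates:
\begin{equation}\label{eq:polar}
\V(\K)=\E_\Q\left[\Big(\frac{\langle h,x\rangle}{g_\K(x)}\Big)^D\int_0^1\omega\Big(\frac{tNx}{g_\K(x)}\Big)\,Dt^{D-1}\,\dd t\right].
\end{equation}
To see \eqref{eq:polar}, note that the direction of $x$ has the same law under $\Q$ as under $\nu$ restricted to $\{\langle h,x\rangle\le N\}$. Polar coordinates also give, for $0\le\beta<1$,
\begin{equation}\label{eq:radial}
\int_\K(1-g_\K/N)^{-\beta}\,\dd\nu=\nu(\K)\int_0^1\frac{Dt^{D-1}\,\dd t}{(1-t)^\beta}\le\frac{D\,\nu(\K)}{1-\beta}.
\end{equation}

\subsection{Concentration of the gas}

\begin{lemma}\label{lem:energy}
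For $v\in\mathbb R^N$, $\epsilon>0$ with $\epsilon\ge8|v|_\infty$, and $0\le\theta<1$, we have
\begin{gather}
N|\langle v,y\rangle|\le\epsilon\En+8N|v|^2/\epsilon,\label{eq:young}\\
N|y|^2\le16\max(2,|y|_\infty)\,\En,\qquad N|y|\le2N+16\En,\label{eq:ybound}\\
\E_\Q\,e^{\theta\En}\le(1-\theta)^{-N}.\label{eq:expE}
\end{gather}
\end{lemma}

\begin{proof}
Maximizing over $r>0$ gives
\begin{equation}\label{eq:legendre}
t(r-1)-\varphi(r)\le\varphi(1-t)\le t^2\qquad(|t|\le1/2).
\end{equation}
Since $\sum_i y_i=0$, we have $N\langle v,y\rangle=\sum_{i<j}(v_i-v_j)(h_i-h_j)(r_{ij}-1)$. Apply \eqref{eq:legendre} with $t=\pm(v_i-v_j)(h_i-h_j)/(2\epsilon)$, and use $|h_i-h_j|\le4$ and $\sum_{i<j}(v_i-v_j)^2\le N|v|^2$. This proves \eqref{eq:young}.

The choice $v=y$, $\epsilon=8\max(2,|y|_\infty)$ gives the first inequality in \eqref{eq:ybound}. The second follows by distinguishing $|y|\le2$ from $|y|>2$. Finally, convexity gives $(1-\theta)\En(h+y)\ge\En(h+(1-\theta)y)$, and a dilation in $y$ yields \eqref{eq:expE}.
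\end{proof}

\begin{lemma}\label{lem:conc}
There is an absolute constant $c>0$ such that, for each fixed $\epsilon\in(0,1]$ and all large $N$, $\Q(|y|>\epsilon)\le e^{-c\epsilon^2N}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:energy}, $\Q(|y|>34)\le\Q(\En>2N)\le(2/e)^N$.

Let $\mathbb G$ be the probability measure proportional to $e^{-N|y|^2/2}\Q$. Its density is proportional to $\prod_{i<j}(x_i-x_j)^2e^{-N|x|^2/2}$. It is therefore the law of the ordered eigenvalues of a GUE matrix, after subtraction of their mean. Dallaporta \cite{Dal} proved that the ordered GUE eigenvalues $\tilde x$ satisfy $\E\|\hat{\tilde x}-q\|_{L^2}^2\le C\ln N/N^2$. Subtracting the mean can only decrease the distance to $h$, so \eqref{eq:hq} gives $\E_{\mathbb G}|y|\to0$.

On the convex set $\{|y|\le34\}$, the Hessian of $\En$ in a direction $u$ with $\sum_i u_i=0$ is
\[
2\sum_{i<j}\frac{(u_i-u_j)^2}{(x_i-x_j)^2}\ge c'N|u|^2,\qquad c'=2/72^2 .
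\]
A measure $e^{-H}\dd x$ on a convex set with $\mathrm{Hess}\,H\ge M$ satisfies a logarithmic Sobolev inequality. Consequently a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-Mt^2/2}$ \cite{BL}. We apply this to $\mathbb G$ conditioned on $\{|y|\le34\}$, with $M=(1+c')N$. Uniformly in $t\in[\epsilon,34]$,
\[
\mathbb G(t<|y|\le34)\le e^{-(1+c')Nt^2/2+o(N)}.
\]
Since $\E_{\mathbb G}e^{N|y|^2/2}\ge1$, an integration by parts gives
\[
\Q(\epsilon<|y|\le34)\le\E_{\mathbb G}\big[e^{N|y|^2/2};\ \epsilon<|y|\le34\big]\le e^{-c'\epsilon^2N/2+o(N)}.\qedhere
\]
\end{proof}

\subsection{Displacing the charges}

Let $L$ be the operator defined on polynomials by $LU_k=kU_k$. It plays the role of the Hessian of the energy.

\begin{lemma}\label{lem:transport}
Fix $R>0$ and a polynomial $p=\sum_{k=1}^mp_kU_k$. For large $N$ there is a diffeomorphism $S$ of $\Lambda$, not depending on $R$, with Jacobian $e^{O(\sqrt N)}$ and with $|Sx-x|$ bounded by a constant depending only on $p$. Uniformly on $\{|y|\le R\}$, it satisfies $|Sx-x-p_N|=o(1)$ and
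\begin{equation}\label{eq:transport}
\En(Sx)=\En(x)+N\langle(Lp)_N,y\rangle+\frac N2\langle p,Lp\rangle+o\big(N+\En(x)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta$ be smooth, compactly supported and equal to $p$ on $[-2,2]$. Let $\Pi$ be the orthogonal projection on the hyperplane $\sum_i x_i=0$, and put $Sx=x+N^{-1/2}\,\Pi(\eta(x_i))_i$. The differential of $S$ is $1+O(N^{-1/2})$ in operator norm. So $S$ is a diffeomorphism of the hyperplane, with the stated Jacobian.

We denote divided differences by square brackets. The map $S$ multiplies $x_i-x_j$ by the positive number $1+\eta[x_i,x_j]/\sqrt N$, so it maps $\Lambda$ onto itself. The bounds on $Sx-x$ hold because $\eta$ is bounded and Lipschitz, and $\frac1N\sum_i p(h_i)\to\langle p,1\rangle=0$.

The identity $\varphi(r(1+t))=\varphi(r)+t(r-1)+\varphi(1+t)$ gives
\begin{equation}\label{eq:twosums}
\En(Sx)-\En(x)=\frac2{\sqrt N}\sum_{i<j}\eta[x_i,x_j](r_{ij}-1)+2\sum_{i<j}\varphi\Big(1+\frac{\eta[x_i,x_j]}{\sqrt N}\Big).
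\end{equation}
From the generating function $\sum_kU_k(s)z^k=(1-sz+z^2)^{-1}$ one reads off
\begin{equation}\label{eq:cheb}
U_k[s,t]=\sum_{l=0}^{k-1}U_l(s)U_{k-1-l}(t),\qquad sU_k'(s)-2U_{k-1}'(s)=kU_k(s).
\end{equation}
By Taylor expansion, the last term of \eqref{eq:twosums} is $\frac N2\iint p[s,t]^2\rho(s)\rho(t)\,\dd s\,\dd t+o(N)$. By \eqref{eq:cheb}, the double integral equals $\sum_k kp_k^2=\langle p,Lp\rangle$.

In the first term, the numbers $t_{ij}=\eta[x_i,x_j]-p[h_i,h_j]$ are bounded, and $\sum_{i<j} t_{ij}^2\le CN|y|^2$. By \eqref{eq:legendre}, replacing $\eta[x_i,x_j]$ by $p[h_i,h_j]$ causes an error $O((\En+N)/\sqrt N)$. After this replacement the term equals $\sqrt N\sum_i\ell_iy_i$, where, by \eqref{eq:stieltjes},
\[
\ell_i=\frac2N\sum_{j\ne i}\frac{p[h_i,h_j]}{h_i-h_j}=h_ip'(h_i)-\frac2N\sum_{j\ne i}p[h_i,h_i,h_j].
\]
By \eqref{eq:cheb}, $sp'(s)-2\partial_s\int p[s,t]\rho(t)\,\dd t=Lp(s)$. Hence $\ell_i=Lp(h_i)+o(1)$ uniformly in $i$, and \eqref{eq:transport} follows.
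\end{proof}

\subsection{Remote configurations}

\begin{lemma}\label{lem:tail}
Suppose that $w\in\W$ and that $v=w-h$ satisfies $|v|_\infty\to0$. There are $c,C>0$, depending only on $n$, such that for large $N$ and all $R\ge0$,
\[
\V\big(\AP\cap\{|y|\ge R\}\big)\le\exp\big\{CN(1+|v|^2)-cRN\big\}.
\]
\end{lemma}

\begin{proof}
Fix $C_1\ge0$. On $\AP\cap\{|y|\ge R\}$, for large $N$, Lemmas~\ref{lem:weight} and~\ref{lem:energy} give
\[
C_1|x|^2\le2C_1N+\frac\En4,\qquad-N\langle v,y\rangle\le32N|v|^2+\frac\En4,\qquad0\le\frac\En4-\frac{(R-2)N}{64}.
\]
The first of these uses $|x|^2\le2N+2|y|^2$ and $|y|^2\le C\En/\sqrt N$. We add the three inequalities and use \eqref{eq:tilt} and $\E_\Q e^{3\En/4}\le4^N$. This gives
\[
\int_{\AP\cap\{|y|\ge R\}}e^{C_1|x|^2}\dd\nu\le\exp\big\{CN(1+|v|^2)-RN/64\big\}.
\]
The case $R=C_1=0$ bounds $\nu(\AP)$. To conclude, choose $\gamma>1$ with $\gamma n/2<1$, and apply H\"older's inequality to the two factors in \eqref{eq:weight}. The singular factor, raised to the power $\gamma$, is controlled by \eqref{eq:radial}.
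\end{proof}

\section{The optimal partial transpose}\label{sec:witness}

In this section $N_A=N_B=d$, so that $N=d^2$.

\subsection{A square root of the semicircle law}

Let $\bs$ have density $\rho$. Then $\bs^2/4$ has the beta law with parameters $(1/2,3/2)$, and for $z\ge0$,
\[
\E(\bs^2/4)^z=\frac{\Gamma(z+1/2)}{\Gamma(1/2)\Gamma(z+2)}=\exp\Big\{-\int_0^\infty(1-e^{-zt})\,\frac{e^{-t/2}-e^{-2t}}{t(1-e^{-t})}\,\dd t\Big\}.
\]
The second equality follows by differentiating the logarithms in $z$. Let $Z$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\frac{e^{-t/2}-e^{-2t}}{2t(1-e^{-t})}\dd t$, and let $\ba=\sqrt2\,e^{-Z/2}$. If $\ba'$ is an independent copy of $\ba$, then
\begin{equation}\label{eq:sqrt}
\boxed{\ \ba\ba'\overset{\rm law}{=}|\bs|,\qquad\E\,\ba^{2k}=\sqrt{\mathrm{Cat}_k}\ }
\end{equation}
The law of $\ba$ has no atom, since that of $|\bs|$ has none. Its support is all of $[0,\sqrt2]$, because $Z$ has no drift and the intensity is everywhere positive. It is the only law on $[0,\infty)$ with the first property in \eqref{eq:sqrt}: any such law is carried by $[0,\sqrt2]$ and has the same even moments.

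We define the even function
\begin{equation}\label{eq:xi}
\xi(t)=\frac{\mathbb P(\ba^2>|t|)}{2\rho(t)},\qquad|t|<2 .
\end{equation}
It belongs to $L^2(\rho)$, since $1/\rho$ is integrable. For every smooth odd function $f$,
\begin{equation}\label{eq:xif}
\langle f',\xi\rangle=\int_0^2f'(t)\,\mathbb P(\ba^2>t)\,\dd t=\E f(\ba^2).
\end{equation}
By \eqref{eq:sqrt}, $\tau_j=\E\,T_{2j+1}(\ba^2)$, which shows that $|\tau_j|\le2$. As $T_{k+1}'=(k+1)U_k$, the coefficients $\xi_k=\langle\xi,U_k\rangle$ are $\xi_0=1$, $\xi_{2j}=\tau_j/(2j+1)$ for $j\ge1$, and $\xi_k=0$ for odd $k$. Therefore
\begin{equation}\label{eq:kappaxi}
\kappa=\frac12\sum_{k\ge1}\Big(1+\frac1k\Big)\xi_k^2,\qquad\kappa'=\sum_{k\ge1}\Big(1+\frac1k\Big)^2\xi_k^2 .
\end{equation}

\subsection{Construction of the witness}

\begin{proposition}\label{prop:w}
There is a sequence $w\in\W$ such that $w-h\rightsquigarrow\xi$.
\end{proposition}

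\begin{proof}
The quantile function $\alpha:[0,1]\to[0,\sqrt2]$ of $\ba$ is continuous and strictly increasing. Take independent $u_i$, uniform in $I_i=[\frac{i-1}d,\frac id]$, and put $a_i=\alpha(u_i)$. Let $\tilde w$ be the increasing rearrangement of the numbers $a_i^2$ and $\pm a_ia_j$, and let $F_d$ be its empirical distribution function. For $0<t<2$ put
\[
M=\#\{(i,j):a_ia_j>t\},\qquad M_0=\#\{i:a_i^2>t\}.
\]
Then $\tilde w$ has $(M+M_0)/2$ entries above $t$ and $(M-M_0)/2$ entries below $-t$.

Call the cell $I_i\times I_j$ \emph{crossed} if $\alpha(\frac{i-1}d)\alpha(\frac{j-1}d)<t<\alpha(\frac id)\alpha(\frac jd)$. If a cell is not crossed, the indicator of $a_ia_j>t$ is almost surely constant. By monotonicity, each diagonal $j-i=\mathrm{const}$ contains at most one crossed cell. So there are at most $2d$ crossed cells, and at most one with $i=j$. By \eqref{eq:sqrt}, it follows that
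\begin{equation}\label{eq:meanF}
F_d(t)=F(t)+O(1/d),\qquad\bar F_d(t):=\E F_d(t)=F(t)-\frac{\mathbb P(\ba^2>|t|)}{2d}+O(1/N),
\end{equation}
uniformly on $[-2,2]$. The first estimate holds almost surely.

Let $\chi_i$ be the number of crossed cells in row $i$. The function $\Psi(u)=\mathbb P(\ba\,\alpha(u)\le t)$ is continuous on $[0,1]$, and $\chi_i\le2+d\,[\Psi(\frac{i-1}d)-\Psi(\frac id)]$. Hence $\max_i\chi_i=o(d)$ for each $t$. Changing $u_i$ changes $M\pm M_0$ by at most $3\chi_i$. By the Efron--Stein inequality,
\[
\mathrm{Var}(M\pm M_0)\le C\sum_i\chi_i^2\le2Cd\max_i\chi_i=o(d^2).
\]
Dominated convergence in $t$ now gives $\E\int|F_d-\bar F_d|\,\dd t=o(1/d)$. We fix realizations for which $\int|F_d-\bar F_d|\,\dd t=o(1/d)$.

Let $\bar q_d$ be the quantile function of $\bar F_d$. By \eqref{eq:meanF},
\[
F(\bar q_d(u))=u+\frac{\mathbb P(\ba^2>|\bar q_d(u)|)}{2d}+O(1/N).
\]
So $d(\bar q_d-q)\to\xi\circ q$ pointwise on $(0,1)$. Two distribution functions have the same $L^1$ distance as their quantile functions. Hence $d(\hat{\tilde w}-q)\to\xi\circ q$ in measure. By \eqref{eq:meanF} and Lemma~\ref{lem:quant}, this sequence is dominated by $C(u(1-u))^{-1/3}$, which is square integrable. The convergence thus holds in $L^2$, and \eqref{eq:hq} gives $\tilde w-h\rightsquigarrow\xi$.

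It remains to normalize. Since $h/d\rightsquigarrow U_1$ and $\xi_1=0$, we have $|\tilde w|^2=N+o(d)$. So $\sum_i a_i^2=|\tilde w|=d+o(1)$. The vector $w=d\,\tilde w/|\tilde w|$ belongs to $\W$, and $|w-\tilde w|=o(1)$.
\end{proof}

\subsection{Optimality}

No other choice of Schmidt coefficients can remove the defect $\xi$.

\begin{proposition}\label{prop:opt}
If $x-h\rightsquigarrow p$ and $p$ is even, then $\liminf\dist(x,\W)\ge\|\xi-p\|$.
\end{proposition}

\begin{proof}
Let $w'\in\W$ be closest to $x$, with Schmidt coefficients $a_i$. By Proposition~\ref{prop:w}, $|w'-h|$ is bounded, so the empirical law of the $|w'_i|$ tends to the law of $|\bs|$. This empirical law is exactly the law of a product of two independent samples from $\frac1d\sum_i\delta_{a_i}$. The latter measures are tight, since $\frac1d\sum_i a_i^2=1$. By the uniqueness noted after \eqref{eq:sqrt}, they converge to the law of $\ba$.

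Let $f$ be odd, smooth and compactly supported. Then $\sum_i f(h_i)=0$, and the entries $\pm a_ia_j$ cancel in $\sum_i f(w'_i)$. By Taylor's formula and \eqref{eq:xif},
\[
\langle(f')_N,w'-h\rangle=\frac1d\sum_{i=1}^N\big(f(w_i')-f(h_i)\big)+O(1/d)=\frac1d\sum_{i=1}^df(a_i^2)+O(1/d)\longrightarrow\langle f',\xi\rangle .
\]
Hence $\|f'\|\,\liminf|w'-x|\ge\langle f',\xi-p\rangle$. The functions $f'$ are dense in the even part of $L^2(\rho)$, which contains $\xi-p$.
\end{proof}

\section{General witnesses near the purity ball}\label{sec:stab}

The dimensions are again arbitrary. The dual form of \eqref{eq:GB} is the inequality $\Tr W^2\le(\Tr W)^2$ for block-positive $W$ \cite{GB,SWZ}. We prove a stability version of it for matrices of small operator norm. It is essential that the bound be linear in the deficit and independent of the dimensions.

\subsection{A stability estimate}

\begin{proposition}\label{prop:stab}
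There is an absolute constant $c_0>0$ with the following property. Let $W$ be block-positive, with $\Tr W=1$, $\|W\|_\infty\le c_0$ and $\delta:=1-\Tr W^2\le c_0$. Then there is a unit vector $\psi$ such that
\[
\big\|W-|\psi\rangle\langle\psi|^\Gamma\big\|_2\le163\,\delta .
\]
\end{proposition}

\begin{proof}
For a Hermitian matrix $X=\sum_{i,j}|i\rangle\langle j|\otimes X_{ij}$ and $z\in\mathbb C^{N_A}$, put $X(z)=\sum_{i,j}\bar z_iz_jX_{ij}$. Block-positivity means that $W(z)\ge0$ for all $z$. Let $X_A$ and $X_B=\sum_iX_{ii}$ be the two marginals of $X$. If $z$ is a standard complex Gaussian vector, Wick's formula gives
\begin{align}
\E(\Tr X(z))^2&=(\Tr X)^2+\|X_A\|_2^2,\qquad\E\Tr X(z)^2=\|X\|_2^2+\|X_B\|_2^2,\label{eq:wick2}\\
\E\Tr X(z)^3&=\Tr X^3+\Tr(X^\Gamma)^3+3\Tr\big[X^2(1\otimes X_B)\big]+\Tr X_B^3.\label{eq:wick3}
\end{align}

\emph{Step 1: the marginals are small.} The function $\Phi(z)=(\Tr W(z))^2-\Tr W(z)^2$ is nonnegative, with mean $\delta+\|W_A\|_2^2-\|W_B\|_2^2$. Exchanging the two subsystems shows that $\delta-\|W_A\|_2^2+\|W_B\|_2^2\ge0$ as well. So $\delta\ge0$ and $\E\Phi\le2\delta$.

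Let $e$ be a unit vector and put $t=|\langle e,z\rangle|^2$. The conditional expectation of $\Phi$ given $t$ is a polynomial of degree at most two. It is nonnegative on $[0,\infty)$, and its coefficient of $t^2$ is $\Phi(e)$. On $[0,\infty)$ it is therefore at least $\Phi(e)(t-t_0)^2$, for some $t_0\ge0$. Since $t$ has variance $1$, we get $\Phi(e)\le2\delta$. Thus
\[
(\Tr W(e))^2\le\Tr W(e)^2+2\delta\le c_0\Tr W(e)+2\delta .
\]
As $\Tr W(e)=\langle e|W_A|e\rangle$, this gives $\|W_A\|_\infty\le c_0+\sqrt{2c_0}$. The same bound holds for $W_B$, by symmetry.

\emph{Step 2: the matrix $V=W^\Gamma$ is almost of rank one.} We have $\E\Tr W(z)=1$. The Cauchy--Schwarz inequality and \eqref{eq:wick2} give
\[
\E\Tr W(z)^3\ge\big(\E\Tr W(z)^2\big)^2\ge(1-\delta)^2 .
\]
In \eqref{eq:wick3} for $X=W$, every term except $\Tr V^3$ is $O(\sqrt{c_0})$, because $\|W\|_2\le1$ and $W_B$ is a state. Let $\ell$ be the largest eigenvalue of $V$. Since $\|V\|_2=\|W\|_2\le1$, we get $1\ge\ell\ge\Tr V^3\ge1-C\sqrt{c_0}$. Write
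\[
V=\ell\,|\psi\rangle\langle\psi|+Y,\qquad Y\psi=0,\qquad\Tr Y=1-\ell,\qquad\|Y\|_2^2=1-\delta-\ell^2 .
\]
The largest Schmidt coefficient $b$ of $\psi$ satisfies
\[
b^2=\big\||\psi\rangle\langle\psi|^\Gamma\big\|_\infty\le(c_0+\|Y\|_2)/\ell\le Cc_0^{1/4}.
\]

\emph{Step 3: the remainder is controlled by its trace.} In a Schmidt basis, write $\psi=\sum_j|j\rangle\otimes\psi_j$ with orthogonal vectors $\psi_j$ of norm at most $b$. Put $\psi(z)=\sum_j\bar z_j\psi_j$ and $u=\psi(z)/|\psi(z)|$. Since $V$ is block-positive, the quadratic form of $Y(z)$ is nonnegative on $u^\perp$.

Let $z'$ be an independent standard complex Gaussian vector in $\mathbb C^{N_B}$, and let $f=\langle z'|Y(z)|z'\rangle$. By Wick's formula and \eqref{eq:wick2},
\[
\E f=1-\ell,\qquad s^2:=\E f^2\ge\E\Tr Y(z)^2=\|Y\|_2^2+\|Y_B\|_2^2 .
\]
Decompose $z'$ along $u$ and $u^\perp$. The terms of $f$ that involve the component along $u$ have conditional $L^1$ norm at most $3|Y(z)u|$, and the remaining term is nonnegative. So the negative part of $f$ has mean at most $3\E|Y(z)u|$, and
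\begin{equation}\label{eq:L1}
\E|f|\le1-\ell+6\,\E|Y(z)u| .
\end{equation}

To estimate the last term, we Wick-order the cubic expression
\[
Y(z)\psi(z)=\sum_{i,j,k}\bar z_iz_j\bar z_k\,Y_{ij}\psi_k .
\]
The contraction $j=k$ vanishes, because $Y\psi=0$. The contraction $i=j$ gives $Y_B\psi(z)$, whose mean square is at most $b^2\|Y_B\|_2^2$. The Wick-ordered cubic part is orthogonal to it, with mean square at most $2\sum_{i,j,k}|Y_{ij}\psi_k|^2\le2b^2\|Y\|_2^2$. Hence $\E|Y(z)\psi(z)|^2\le2b^2s^2$. By concavity of the logarithm, we also have
\[
\E|\psi(z)|^{-2}=\int_0^\infty\prod_j\frac1{1+t|\psi_j|^2}\,\dd t\le\int_0^\infty(1+tb^2)^{-1/b^2}\dd t=\frac1{1-b^2}\le2 .
\]
So $\E|Y(z)u|\le2bs$, by Cauchy--Schwarz.

A real polynomial of degree four in Gaussian variables satisfies $\|f\|_{L^4}\le9\|f\|_{L^2}$, by hypercontractivity \cite[Ch.~5]{Jan}. H\"older's inequality then gives $s\le81\,\E|f|$. With \eqref{eq:L1}, we obtain $s\le81(1-\ell)+972\,bs$. If $c_0$ is small enough, it follows that
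\[
\|Y\|_2\le s\le162(1-\ell).
\]
Finally, for small $c_0$,
\[
\delta=1-\ell^2-\|Y\|_2^2\ge(1-\ell)\big(1+\ell-162^2(1-\ell)\big)\ge1-\ell .
\]
Therefore $\|V-|\psi\rangle\langle\psi|\|_2\le163\,\delta$, and $\Gamma$ preserves the Hilbert--Schmidt norm.
\end{proof}

\subsection{Consequence for absolute separability}

\begin{corollary}\label{cor:exact}
There are absolute constants $c_1,c_2>0$ such that:
\begin{enumerate}
\item[(i)] if $|x|_\infty\le c_1|x|$ and $g_\AS(x)\ge(1-c_1)\sqrt N|x|$, then $g_\AS(x)=g_\AP(x)$;
\item[(ii)] if $N_A=N_B$ is large, then $g_\AS=g_\AP$ on $\{|y|\le c_2\sqrt N\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take a maximizer for $g_\AS(x)$ in \eqref{eq:gauges}, and rescale it to a matrix $W$ of trace $1$. Put $\delta=1-\Tr W^2\ge0$. Let $\Theta$ commute with $W$ and have spectrum $x/|x|$, in the same order. Then
\[
\delta+\|W-\Theta\|_2^2=2(1-\Tr W\Theta)\le2c_1 .
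\]
So $\delta\le2c_1$ and $\|W\|_\infty\le c_1+\sqrt{2c_1}$. For small $c_1$, Proposition~\ref{prop:stab} provides $W_0=|\psi\rangle\langle\psi|^\Gamma$ within $163\delta$ of $W$. Decreasing $c_1$ if necessary,
\[
2(1-\Tr W_0\Theta)=\|W_0-\Theta\|_2^2\le\|W-\Theta\|_2^2+326\sqrt{2c_1}\,\delta+163^2\delta^2\le2(1-\Tr W\Theta).
\]
Thus $W_0$ does at least as well as $W$, and $g_\AP(x)\ge g_\AS(x)$.

(ii) Let $w$ be as in Proposition~\ref{prop:w}. If $|y|\le c_2\sqrt N$, then $|x|_\infty\le2+c_2\sqrt N$ and $|x-w|\le c_2\sqrt N+O(1)$. Since $|w|=\sqrt N$ and $g_\AS(x)\ge\langle w,x\rangle$, both hypotheses of (i) hold for small $c_2$ and large $N$.
\end{proof}

\section{Computation of the probabilities}\label{sec:proofs}

By Lemma~\ref{lem:conc} and \eqref{eq:expE}, we can choose $\epsilon_N\to0$ such that the set
\[
\Omega=\{|y|\le\epsilon_N,\ \En\le4N\}
\]
satisfies $\Q(\Omega)\to1$. Suppose that $|y|=O(1)$ and $g_\K(x)=N+o(N)$. Then the inner integral in \eqref{eq:polar} is at least $e^{nN/8+o(N)}$: restrict it to $t\ge1-1/N$ and use Lemma~\ref{lem:weight}.

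In Sections~\ref{sub:ball}--\ref{sub:typ} we take $N_A=N_B$ unless stated otherwise. The vector $w$ is that of Proposition~\ref{prop:w}, and $v=w-h$. Thus $v\rightsquigarrow\xi$, and Lemma~\ref{lem:tail} applies with $|v|$ bounded. We fix $R$ so large that, for large $N$,
\begin{equation}\label{eq:R}
\V(\AP\cap\{|y|>R\})\le e^{-N}.
\end{equation}

\subsection{The purity ball}\label{sub:ball}

We have $0\le g_\GB(x)-\langle h,x\rangle=|h||x|-\langle h,x\rangle\le|y|^2/2$. The first inequality gives $\nu(\GB)\le1$. The second shows that $(\langle h,x\rangle/g_\GB(x))^D=e^{o(N)}$ on $\Omega$. Using \eqref{eq:polar} for the lower bound, and \eqref{eq:weight} and \eqref{eq:radial} for the upper bound, we find for arbitrary $N_A,N_B$
\begin{equation}\label{eq:ballrough}
e^{nN/8+o(N)}\le\V(\GB)\le e^{CN}.
\end{equation}
For $N_A=N_B$, Lemma~\ref{lem:weight} and \eqref{eq:R} give $\V(\GB)\le e^{nN/8+o(N)}+e^{-N}$. Hence
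\begin{equation}\label{eq:ball}
\V(\GB)=e^{nN/8+o(N)}.
\end{equation}

\subsection{Lower bound for $\AS$}

The optimal displacement of the charges will be $\zeta=-\sum_{k\ge1}\xi_kU_k/k$. For a fixed integer $m$, we use the even polynomial $p$ and the error $\delta_m$ defined by
\[
p=-\sum_{k=1}^m\frac{\xi_k}k\,U_k,\qquad\delta_m^2=\sum_{k>m}\xi_k^2 .
\]
They satisfy
\[
\langle p,Lp\rangle=-\langle\xi,p\rangle=\sum_{k=1}^m\frac{\xi_k^2}k=:\gamma_m,\qquad\|p-\zeta\|\le\delta_m .
\]
Let $S$ be the map of Lemma~\ref{lem:transport} for this $p$. Changing variables gives
\[
\Q(S\Omega)\ge e^{-\gamma_mN/2+o(N)}.
\]

Every sequence of points $x\in S\Omega$ satisfies $x-h\rightsquigarrow p$. On $S\Omega$ we have $g_\AS=g_\AP$ by Corollary~\ref{cor:exact}(ii). Also $\langle h,x\rangle=\frac12(N-1+|x|^2-|y|^2)$. By \eqref{eq:dist} and Proposition~\ref{prop:opt}, uniformly on $S\Omega$,
\begin{align*}
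\langle h,x\rangle-g_\AS(x)&=\tfrac12\big(\dist(x,\W)^2-|y|^2-1\big)\\
&\ge\tfrac12\big(\|\xi-p\|^2-\|p\|^2-1\big)-o(1)=\tfrac12\sum_{k\ge1}\xi_k^2+\gamma_m-o(1).
\end{align*}
Both $\langle h,x\rangle$ and $g_\AS(x)$ are $N+o(N)$ there. We insert this in \eqref{eq:polar}, using $\ln(s/t)\ge(s-t)/s$, and obtain
\[
\liminf\frac1N\ln\V(\AS)\ge\frac n8+\frac12\sum_{k\ge1}\xi_k^2+\frac{\gamma_m}2 .
\]
Letting $m\to\infty$ and using \eqref{eq:kappaxi}, we conclude that
\begin{equation}\label{eq:lower}
\V(\AS)\ge e^{(n/8+\kappa)N+o(N)}.
\end{equation}

\subsection{Upper bound for $\AP$}

Take $m$ so large that $\delta_m\le1/100$. Let $X\subset\AP\cap\{|y|\le R\}$ be a Borel set on which $\langle w,x\rangle\le N-\epsilon'$, where $\epsilon'\ge0$. The value $\epsilon'=0$ is always allowed. By \eqref{eq:tilt} and Lemma~\ref{lem:weight},
\[
\V(X)\le\exp\Big\{\Big(\frac n8+\frac12\sum_{k\ge1}\xi_k^2-\epsilon'\Big)N+o(N)\Big\}\int_Xe^{-N\langle v,y\rangle}\dd\Q .
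\]
We change variables by $S$ in the last integral. On $S^{-1}X$, the norm $|y|$ is bounded, and $\langle v,p_N\rangle\to-\gamma_m$. So Lemma~\ref{lem:transport} gives
\[
\En(Sx)+N\langle v,Sx-h\rangle=\En(x)+N\langle v+(Lp)_N,y\rangle-\frac{\gamma_mN}2+o(N+\En(x)).
\]
Now $v+(Lp)_N\rightsquigarrow1+\sum_{k>m}\xi_kU_k$, and $y$ is orthogonal to constant vectors. By \eqref{eq:ybound},
\[
N|\langle v+(Lp)_N,y\rangle|\le(\delta_m+o(1))(2N+16\En).
\]
The Cauchy--Schwarz inequality and \eqref{eq:expE} then bound the integral by
\[
e^{(\gamma_m/2+2\delta_m)N+o(N)}\,\big(1-32\delta_m-o(1)\big)^{-N/2}\,\Q(S^{-1}X)^{1/2}.
\]
Altogether,
\begin{equation}\label{eq:upper}
\V(X)\le\exp\Big\{\Big(\frac n8+\kappa+34\delta_m-\epsilon'\Big)N+o(N)\Big\}\;\Q(S^{-1}X)^{1/2}.
\end{equation}
We take $X=\AP\cap\{|y|\le R\}$ and $\epsilon'=0$, add \eqref{eq:R}, and let $m\to\infty$. This gives $\V(\AP)\le e^{(n/8+\kappa)N+o(N)}$. Together with \eqref{eq:ball} and \eqref{eq:lower}, it proves \eqref{eq:main}. Formulas \eqref{eq:bures} and \eqref{eq:HS} follow from the normalizations in Appendix~\ref{app:norm}. Theorem~\ref{th:main} is proved. \qed

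\subsection{Typical purity}\label{sub:typ}

Fix $\epsilon\in(0,1)$. Consider the two subsets of $\AP\cap\{|y|\le R\}$ defined by
\[
X_1:\ \ \langle w,x\rangle\le N-\epsilon,\qquad\qquad X_2:\ \ \big|\,|x-w|-\|\xi-\zeta\|\,\big|>3\epsilon .
\]
If $Sx\in X_2$, then $|Sx-w|=|y+p_N-v|+o(1)$, and $|p_N-v|\to\|p-\xi\|$. When $\delta_m\le\epsilon$, this forces $|y|>\epsilon$ for large $N$. By Lemma~\ref{lem:conc}, $\Q(S^{-1}X_2)\le e^{-c\epsilon^2N}$.

Choose $m$ so that $34\delta_m<\min(\epsilon/2,c\epsilon^2/4)$. Then \eqref{eq:upper}, \eqref{eq:R} and \eqref{eq:lower} show that $X_1$, $X_2$ and $\{|y|>R\}$ have exponentially small conditional probability, given either $\AS$ or $\AP$. Outside these three sets,
\[
|x|^2=N+|x-w|^2+2\big(\langle w,x\rangle-N\big)=N+\|\xi-\zeta\|^2+O(\epsilon).
\]
By \eqref{eq:kappaxi}, $\|\xi-\zeta\|^2=1+\kappa'$. Since $N^3(\Sigma_2-\frac1{N-1})=|x|^2-N-1+o(1)$, the first assertion of Theorem~\ref{th:typ} follows.

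For the second, Corollary~\ref{cor:exact}(ii) gives $\AP\setminus\AS\subset\{|y|\ge c_2\sqrt N\}$. By Lemma~\ref{lem:tail}, $\V(\AP\setminus\AS)\le e^{CN-cN^{3/2}}$, whereas $\V(\AP)\ge1$ for large $N$. \qed

\subsection{Unequal dimensions}

Suppose first that $N_A/N_B\to1$. Take the vector of Proposition~\ref{prop:w} for $d=N_A$, insert $N-d^2=o(N)$ zeros, and multiply by $\sqrt N/d$. The result is a vector $w\in\W$ whose empirical law tends to the semicircle law, and $|w|_\infty\le2+o(1)$. As $q$ is continuous on $[0,1]$, the monotone functions $\hat w$ and $\hat h$ both converge to $q$ uniformly. So $v=w-h$ satisfies $|v|_\infty\to0$ and $|v|^2=o(N)$. Lemma~\ref{lem:tail} with $R=0$ gives $\V(\AP)\le e^{o(N^2)}$. We conclude with the lower bound in \eqref{eq:ballrough}.

Suppose now that $N_A/N_B\le1-\epsilon$ along a subsequence. Every $w\in\W$ then has at least $\epsilon N$ zero entries. For large $N$, at most $\epsilon N/2$ entries of $h$ lie in $[-\epsilon/2,\epsilon/2]$. Hence $\dist(h,\W)^2\ge\epsilon^3N/8$.

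On $\{|y|\le1\}$ we have $|x|_\infty\le3$, and both $|x|^2$ and $\langle h,x\rangle$ are $N+o(N)$. By \eqref{eq:dist}, $g_\AP(x)\le(1-\epsilon^3/16+o(1))N$ on this set. By Corollary~\ref{cor:exact}(i), at each of its points either $g_\AS=g_\AP$ or $g_\AS\le(1-c_1+o(1))N$. In both cases $\langle h,x\rangle/g_\AS(x)\ge1+c$ for large $N$, with $c=c(\epsilon)>0$. Since $\omega\ge1$, formula \eqref{eq:polar} and Lemma~\ref{lem:conc} give $\V(\AS)\ge\frac12(1+c)^D$. By the upper bound in \eqref{eq:ballrough}, the logarithm of the ratio is at least a positive multiple of $N^2$. This proves Theorem~\ref{th:uneq}. \qed

\appendix

\section{Quantiles and Hermite zeros}\label{app:quant}

\begin{lemma}\label{lem:quant}
Let a probability measure on $[-2,2]$ have distribution function $\tilde F$ and quantile function $\tilde q$. If $\sup|\tilde F-F|\le\epsilon$, then
\[
|\tilde q(u)-q(u)|\le C\epsilon\,(u(1-u))^{-1/3}\qquad(0<u<1).
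\]
\end{lemma}

\begin{proof}
The number $u'=F(\tilde q(u))$ satisfies $|u'-u|\le\epsilon$ and $q(u')=\tilde q(u)$. We have $q'(s)\le C(s^{-1/3}+(1-s)^{-1/3})$. The average of $s^{-1/3}$ over any subinterval of $[0,1]$ with endpoint $u$ is at most $\frac32u^{-1/3}$, and likewise for $(1-s)^{-1/3}$. It remains to integrate $q'$ between $u$ and $u'$.
\end{proof}

To prove \eqref{eq:hq}, note that $\phi(t)=e^{-Nt^2/4}\mathrm{He}_N(\sqrt N\,t)$ solves $\phi''+k^2\phi=0$, with $k(t)=\frac N2\sqrt{4+2/N-t^2}$. The Pr\"ufer angle, defined by $\tan\theta=k\phi/\phi'$, satisfies
\[
\theta'=k+\frac{k'}{2k}\sin2\theta .
\]
It crosses a multiple of $\pi$, upwards, at each zero of $\phi$ and nowhere else. Since $\int_{-2}^2|k'/k|=O(\ln N)$, the number of zeros in $[-2,t]$ is
\[
\frac1\pi\int_{-2}^tk+O(\ln N)=NF(t)+O(\ln N).
\]
Lemma~\ref{lem:quant} then gives $\|\hat h-q\|_{L^2}=O(\ln N/N)$.

\section{Normalization constants}\label{app:norm}

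Mehta's integral \cite{Meh} states that
\[
\int_{\mathbb R^N}\prod_{j<k}(u_j-u_k)^2e^{-|u|^2/2}\dd u=(2\pi)^{N/2}\prod_{j=1}^Nj!\,.
\]
In the variables $u_i=\lambda_i-1/N$, the set $\GB$ is the ball of squared radius $1/(N(N-1))$ in the hyperplane $\sum_i u_i=0$. Separating the mean of $u$ and passing to polar coordinates, we find
\[
J_N:=\int_\GB\delta\Big(\sum_i\lambda_i-1\Big)\prod_{j<k}(\lambda_j-\lambda_k)^2\,\dd\lambda=\frac{(2\pi)^{(N-1)/2}\prod_{j=1}^Nj!}{\sqrt N\,\Gamma(D/2+1)\,\big(2N(N-1)\big)^{D/2}},
\]
where the eigenvalues are now unordered.

The Bures eigenvalue density \cite{SZ,BN} is
\[
\frac{2^{N^2-N}\,\Gamma(N^2/2)}{\pi^{N/2}\prod_{j=1}^Nj!}\;N^{N^2/2}\,2^{-N(N-1)/2}\;\omega\;\delta\Big(\sum_i\lambda_i-1\Big)\prod_{j<k}(\lambda_j-\lambda_k)^2,
\]
with $\omega$ taken at $n=1$. By \eqref{eq:ball} for $n=1$ and $n=0$, the $\nu$-average of $\omega$ over $\GB$ is $e^{N/8+o(N)}$. The factorials and the powers of $2$ and $\pi$ cancel against those of $J_N$, up to a factor $N^{O(1)}$. There remains
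\[
\mathcal P_1(\GB)=(N-1)^{-N^2/2}\,e^{N/8+o(N)}=N^{-N^2/2}\,e^{5N/8+o(N)}.
\]

For $n=0$, we have $\mathcal P_0(\GB)=J_N\,\Gamma(N^2)/\prod_{j=1}^N(j-1)!\,j!$. We use Stirling's formula together with
\[
\sum_{j=1}^N\ln(j-1)!=\frac{N^2}2\ln N-\frac34N^2+\frac N2\ln2\pi+O(\ln N).
\]
This gives
\[
\ln\mathcal P_0(\GB)=-\frac{N^2}2\ln N+\frac{N^2}4+\frac N2+O(\ln N).
\]
Combining these two formulas with \eqref{eq:main} yields \eqref{eq:bures} and \eqref{eq:HS}.

\begin{thebibliography}{99}

\bibitem{AV} J.~Abellanet-Vidal, G.~M\"uller-Rigat, G.~Rajchel-Mieldzio\'c and A.~Sanpera, \emph{Sufficient criteria for absolute separability in arbitrary dimensions via linear map inverses}, Rep. Prog. Phys. 88 (2025).

\bibitem{AKW} J.~Ahiable, N.~B.~T.~Kothakonda and A.~Winter, \emph{The geometry of absolute separability and other convex matrix properties from spectrum}, arXiv:2608.03390.

\bibitem{BLS} F.~Bekerman, T.~Lebl\'e and S.~Serfaty, \emph{CLT for fluctuations of $\beta$-ensembles with general potential}, Electron. J. Probab. 23 (2018).

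\bibitem{BL} S.~G.~Bobkov and M.~Ledoux, \emph{From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities}, Geom. Funct. Anal. 10 (2000), 1028--1052.

\bibitem{BN} G.~Borot and C.~Nadal, \emph{Purity distribution for generalized random Bures mixed states}, arXiv:1110.3838.

\bibitem{CNY} B.~Collins, I.~Nechita and D.~Ye, \emph{The absolute positive partial transpose property for random induced states}, Random Matrices Theory Appl. 1 (2012), 1250002.

\bibitem{Dal} S.~Dallaporta, \emph{Eigenvalue variance bounds for Wigner and covariance random matrices}, Random Matrices Theory Appl. 1 (2012), 1250007.

\bibitem{GB} L.~Gurvits and H.~Barnum, \emph{Largest separable balls around the maximally mixed bipartite quantum state}, Phys. Rev. A 66 (2002), 062311.

\bibitem{Hil} R.~Hildebrand, \emph{Positive partial transpose from spectra}, Phys. Rev. A 76 (2007), 052325.

\bibitem{HHH} M.~Horodecki, P.~Horodecki and R.~Horodecki, \emph{Separability of mixed states: necessary and sufficient conditions}, Phys. Lett. A 223 (1996), 1--8.

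\bibitem{Jan} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Johansson} K.~Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. 91 (1998), 151--204.

\bibitem{Joh} N.~Johnston, \emph{Separability from spectrum for qubit-qudit states}, Phys. Rev. A 88 (2013), 062330.

\bibitem{Kon} T.~V.~Kondra, P.~Barrios Hita, J.~Neumann, H.~Kampermann and D.~Bru\ss, \emph{Fundamental limitations on entanglement extraction from purity}, arXiv:2605.29197.

\bibitem{KZ} M.~Ku\'s and K.~\.Zyczkowski, \emph{Geometry of entangled states}, Phys. Rev. A 63 (2001), 032307.

\bibitem{Lin} G.~D.~Lin, \emph{On powers of the Catalan number sequence}, Discrete Math. 342 (2019).

\bibitem{Meh} M.~L.~Mehta, \emph{Random Matrices}, 3rd ed., Elsevier, 2004.

\bibitem{RDJ} N.~Regular, A.~Dutka and N.~Johnston, \emph{Absolutely PPT states have Schmidt number at most two}, arXiv:2612.42279.

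\bibitem{Sla} P.~B.~Slater, \emph{Eigenvalues, separability and absolute separability of two-qubit states}, J. Geom. Phys. 59 (2009), 17--31.

\bibitem{SZ} H.-J.~Sommers and K.~\.Zyczkowski, \emph{Bures volume of the set of mixed quantum states}, J. Phys. A 36 (2003), 10083.

\bibitem{SWZ} S.~J.~Szarek, E.~Werner and K.~\.Zyczkowski, \emph{Geometry of sets of quantum maps: a generic positive map acting on a high-dimensional system is not completely positive}, J. Math. Phys. 49 (2008), 032113.

\bibitem{Sze} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Tran1} A.~T.~Tran, \emph{Spectral optimization for absolutely PPT states: purity, entropy, and volume decay}, arXiv:2609.18568.

\bibitem{Tran2} A.~T.~Tran, \emph{Purity maxima, absolute separability, and spectral volumes of absolutely PPT states}, arXiv:2611.01492.

\bibitem{Ye} D.~Ye, \emph{On the Bures volume of separable quantum states}, J. Math. Phys. 50 (2009), 083502.

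\end{thebibliography}

\end{document}
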